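\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{{\rm d}}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter
\title{A critical ensemble size for parameter estimation with the stochastic ensemble Kalman--Bucy filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A critical ensemble size for the EnKBF}
\institute{}
\maketitle

\begin{abstract}
We give a frequentist analysis of the ensemble Kalman--Bucy filter with perturbed observations and a fixed number $M>p$ of members, without inflation or localisation. The filter estimates $p$ parameters which enter the drift of a stochastic differential equation affinely and whose time-averaged Fisher information has a nonsingular limit. Its accuracy is governed by an exponent $\lambda(p,M)$ that does not depend on the model. If $\lambda>1/2$, the ensemble mean converges at rate $t^{-1/2}$ and has a universal limit law. If $\lambda<1/2$, its error is $t^{-\lambda+o(1)}$ almost surely, while the spread is still $t^{-1/2+o(1)}$. We compute $\lambda$ up to $\mathcal{O}(1/M)$ when $p/M$ stays away from zero and one, and locate the transition at $M=c_*p+\mathcal{O}(1)$, where $c_*\approx2.81$ solves an explicit equation. Smaller ensembles cannot converge at the parametric rate for smooth nonlinear parametrisations either.
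\keywords{parameter estimation, ensemble Kalman filter, frequentist approach, Lyapunov exponent, Wishart process}
\end{abstract}

\section{Introduction}

In this paper, we study the online estimation of drift parameters of a stochastic differential equation (SDE) by the ensemble Kalman--Bucy filter (EnKBF) \cite{NRR}. Our starting point is the frequentist analysis of Reich \cite{Reich}, which treats the mean-field filter for a scalar parameter in a linear SDE. There the ensemble variance acts as a learning rate of order $1/t$ and, under an approximation for large state dimension, bounds the sampling variance of the estimator. The same paper writes down the finite-ensemble filter with stochastic innovation and proposes high-dimensional parametrisations as a topic for further work. We ask how many members this filter needs in order to learn $p$ parameters at the rate $t^{-1/2}$.

An ensemble of size $M=p+1$ spans parameter space, and this suffices for the deterministic EnKBF when the drift is affine in the parameters. The stochastic EnKBF, which is the continuous-time form of the perturbed-observation filter \cite{BLE,HM}, has the same mean and covariance in the mean-field limit. We show that it needs almost three times as many members. More precisely, we consider affine models with a nonsingular limiting Fisher information, keep $M>p$ fixed, and use neither inflation nor localisation. The rate is then decided by a model-independent exponent $\lambda(p,M)$ (Theorem \ref{thm:rate}), which crosses $1/2$ at
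\[
M=c_*p+\mathcal{O}(1),\qquad c_*\approx 2.81
\]
(Theorem \ref{thm:critical}). Below this size, the ratio of error to spread grows like a power of $t$. For large $p$, the error exponent is close to $1/4$ for $M=p+1$ and to $0.41$ for $M=2p$. The obstruction persists for smooth nonlinear parametrisations (Theorem \ref{thm:nonlinear}). It is also distinct from the sensitivity to multi-scale data studied in \cite{CNNR,PRZ,Reich}, since it occurs for perfect data and survives rough path corrections.

Sampling errors have long been known to make ensembles underdispersive \cite{HM,vL,WH}. Rigorous long-time results for the stochastic EnKBF bound its distance from the Kalman--Bucy filter by $\mathcal{O}(M^{-1/2})$, for large ensembles and under stability or controllability assumptions \cite{DT,BD19,BD}. See \cite{BDKR} for a detailed scalar theory and \cite{WRS} for the deterministic filter. Such bounds do not determine the rate for a static parameter, whose posterior spread tends to zero. Closest to our setting is the analysis of linear ensemble Kalman inversion in \cite{BSWW}, which quantifies the collapse of a fixed ensemble and obtains convergence to the truth with the help of variance inflation. Our results give the rate without inflation (Remark \ref{rem:EKI}). We are not aware of an earlier identification of the exponent or of a critical ensemble size.

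Several ideas are borrowed. The special role of the value $1/2$ for learning rates of order $1/t$ goes back to Chung \cite{Chung}. Equations for the inverse and the determinant of the ensemble covariance appear in \cite{BD19}. We define $\lambda$ by a Furstenberg--Khasminskii formula \cite{Khas}, and compute it after a time change to a Wishart process \cite{Bru}. Quadratic forms in a function of a large matrix diffusion obey an almost closed linear equation, a fact familiar from \cite{Biane,BY}. The main step here is to find an explicit positive eigenfunction of that equation.

Section \ref{sec:filter} introduces the filter and some exact identities. The frequentist analysis for fixed $p$ and $M$ follows in Section \ref{sec:freq}, and the critical ensemble size is found in Section \ref{sec:critical}. Section \ref{sec:numerics} evaluates the formulas, and Section \ref{sec:conclusions} concludes.

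\section{Ensemble Kalman parameter estimation}\label{sec:filter}

The data $X_t\in\mathbb{R}^d$, $t\ge0$, solve
\begin{equation}
\dd X_t=f(X_t,\theta^\dagger)\,\dd t+\gamma^{1/2}\dd W_t^\dagger
\end{equation}
with known $\gamma>0$ and unknown $\theta^\dagger\in\mathbb{R}^p$. The drift and its first two $\theta$-derivatives are continuous. We call the model \emph{affine} if $f(x,\theta)=f_0(x)+\Psi(x)\theta$. The dependence on $x$ may be nonlinear. Throughout, we assume that
\begin{equation}\label{eq:fisher}
\frac{1}{\gamma t}\int_0^t\nabla_\theta f(X_s,\theta^\dagger)^\T\nabla_\theta f(X_s,\theta^\dagger)\,\dd s\to F
\quad\mbox{almost surely}
\end{equation}
for a deterministic positive definite matrix $F$. For ergodic data, this says that the Fisher information is finite and nonsingular.

The stochastic EnKBF is the particle system
\begin{subequations}\label{eq:EnKBF}
\begin{align}
\dd\Theta_t^{(i)}&=\gamma^{-1}C_t^{\theta f}\,\dd I_t^{(i)},\\
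\dd I_t^{(i)}&=\dd X_t-f(X_t,\Theta_t^{(i)})\,\dd t-\gamma^{1/2}\dd W_t^{(i)},
\end{align}
\end{subequations}
$i=1,\dots,M$. Here $W^\dagger,W^{(1)},\dots,W^{(M)}$ are independent Brownian motions for a common filtration $(\mathcal{F}_t)$. With $\mu_t$ denoting the ensemble mean, the covariances are
\[
C_t^{\theta f}=\frac1M\sum_i(\Theta^{(i)}_t-\mu_t)f(X_t,\Theta_t^{(i)})^\T,\quad
C_t=\frac1M\sum_i(\Theta^{(i)}_t-\mu_t)(\Theta^{(i)}_t-\mu_t)^\T .
\]
We require $C_0$ to be invertible, so that $M\ge p+1$. The filter is affine invariant, and in the proofs we use the coordinates $F^{1/2}\theta$, in which $F=I$.

\begin{remark}
For an affine model, the deterministic innovation of \cite{Reich} reproduces the Kalman--Bucy equations exactly, with initial values $(\mu_0,C_0)$. Hence $tC_t\to F^{-1}$ and $\sqrt t(\mu_t-\theta^\dagger)\Rightarrow{\rm N}(0,F^{-1})$ for every $M\ge p+1$. This is the benchmark for (\ref{eq:EnKBF}).
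\end{remark}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let
\[
v_t=\mu_t-\theta^\dagger,\quad P_t=C_t^{-1},\quad H_t=\gamma^{-1/2}(C_t^{\theta f})^\T P_t,\quad A_t=H_t^\T H_t ,
\]
and define the linearisation error
\[
\rho_t=\gamma^{-1/2}\Big(\frac1M\sum_if(X_t,\Theta_t^{(i)})-f(X_t,\theta^\dagger)\Big)-H_tv_t .
\]
In an affine model, $H_t=\gamma^{-1/2}\Psi(X_t)$ and $\rho_t=0$. We also set
\[
n=M+p+3,\qquad a_t=\frac1M\int_0^t\tr(C_sA_s)\,\dd s .
\]

\begin{proposition}
As long as the solution of (\ref{eq:EnKBF}) exists, $C_t$ is invertible and
\begin{subequations}\label{eq:system}
\begin{align}
\dd C&=-\tfrac{M+1}{M}CAC\,\dd t-M^{-1/2}\big(CH^\T\dd B\,C^{1/2}+C^{1/2}\dd B^\T HC\big),\label{eq:C}\\
\dd P&=\tfrac nMA\,\dd t+P\,\dd a+M^{-1/2}\big(H^\T\dd B\,P^{1/2}+P^{1/2}\dd B^\T H\big),\label{eq:P}\\
\dd v&=-CAv\,\dd t+CH^\T(\kappa\,\dd U-\rho\,\dd t),\label{eq:v}
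\end{align}
\end{subequations}
where $\kappa^2=1+1/M$, and $B\in\mathbb{R}^{d\times p}$ and $U\in\mathbb{R}^d$ are independent standard Brownian motions.
\end{proposition}

\begin{proof}
Let $E$, $D$ and $\mathbf{W}$ be the matrices whose columns are the deviations of $\Theta^{(i)}$, $\gamma^{-1/2}f(X,\Theta^{(i)})$ and $W^{(i)}$ from their ensemble means. Then
\[
\dd E=-M^{-1}ED^\T(D\,\dd t+\dd\mathbf{W}).
\]
Thus $E_t$ is $E_0$ times an invertible stochastic exponential and has rank $p$. Since $M^{-1}ED^\T=CH^\T$, It\^o's formula for $C=EE^\T/M$ gives (\ref{eq:C}) with $\dd B=M^{-1/2}\dd\mathbf{W}E^\T P^{1/2}$. Averaging (\ref{eq:EnKBF}) gives (\ref{eq:v}) with $\kappa U=W^\dagger-M^{-1}\sum_iW^{(i)}$. L\'evy's characterisation applies to $(B,U)$. Finally, the It\^o correction for $C\mapsto C^{-1}$ equals $M^{-1}\{(p+2)A+\tr(CA)P\}\dd t$, which yields (\ref{eq:P}). \qed
\end{proof}

By a \emph{linear system} we mean a solution of (\ref{eq:system}) with $\rho=0$, an arbitrary constant $\kappa\ge0$, and an arbitrary progressively measurable $H$ with locally square-integrable paths. In particular, $H$ may depend on $(P,v)$. If $\kappa=0$, we require $v_0\ne0$. With $r=1/(p+1)$, define
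\[
\chi=v^\T Pv,\qquad \ell=\log(\kappa^2M+\chi),\qquad Y=\frac{\tr P}{(\det P)^{r}},\qquad
\dd b=\frac{v^\T Av\,\dd t}{M(\kappa^2M+\chi)} .
\]
Note that $0\le\dd b\le\dd a$, because $v^\T Av\le\chi\tr(CA)$.

\begin{proposition}\label{prop:identities}
Every linear system satisfies
\begin{subequations}
\begin{align}
\dd\log\det P&=(n-1)\,\dd a+\dd N^1,&\dd\langle N^1\rangle&=4\,\dd a,\label{eq:det}\\
\dd\ell&=\dd a-(M-p-1)\,\dd b+\dd N^2,&\dd\langle N^2\rangle&=4\,\dd b,\label{eq:ell}
\end{align}
\end{subequations}
with local martingales $N^1$, $N^2$. Moreover, $\tr C$ and ${\rm e}^{a}(\det P)^{-r}$ are positive local supermartingales, and the drift of $Y$ is at most $\frac nM\tr A\,(\det P)^{-r}\dd t$.
\end{proposition}

\begin{proof}
The drift of $\log\det P$ is $\{n+p-(p+1)\}\dd a$. The martingale parts of $\log\det P$ and $\tr P$ are the Frobenius products of $2M^{-1/2}\dd B$ with $HC^{1/2}$ and $HP^{1/2}$, respectively. This proves (\ref{eq:det}) and shows that their covariation is nonnegative. The relative drift of $(\det P)^{-r}$ is $\{2r^2-(n-1)r\}\dd a\le-\dd a$. The claims in the last sentence follow from the product rule and (\ref{eq:C}). Finally, $\chi$ has drift ${\rm e}^{\ell}\{(p+3-M)\dd b+\dd a\}$ and quadratic variation $4{\rm e}^{2\ell}\dd b$, which gives (\ref{eq:ell}). \qed
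\end{proof}

Consequently $\tr C$, then $a$, and then $\det P$ remain bounded on bounded intervals, so linear systems exist for all times.

\section{Frequentist analysis}\label{sec:freq}

We now keep $p$ and $M$ fixed and let $t\to\infty$.

\begin{theorem}\label{thm:rate}
For all $p\ge1$ and $M\ge p+1$ there is a number $\lambda=\lambda(p,M)$ such that the following holds for every affine model satisfying (\ref{eq:fisher}).
\begin{enumerate}
\item[(a)] Almost surely, all eigenvalues of $C_t$ are $t^{-1+o(1)}$, and
$|\mu_t-\theta^\dagger|\le t^{-\min(\lambda,1/2)+o(1)}$.
\item[(b)] If $\lambda<1/2$, then $|\mu_t-\theta^\dagger|=t^{-\lambda+o(1)}$ and $\chi_t=t^{1-2\lambda+o(1)}$ almost surely.
\item[(c)] If $\lambda>1/2$, then
\[
\big(\sqrt t\,F^{1/2}(\mu_t-\theta^\dagger),\ tF^{1/2}C_tF^{1/2}\big)\Rightarrow(\Sigma^{1/2}\zeta,\,C_\infty).
\]
Here $\zeta\sim{\rm N}(0,I)$ is independent of the random matrices $(\Sigma,C_\infty)$, whose law depends only on $(p,M)$, and
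\begin{equation}\label{eq:under}
\Sigma\ge\Big(1+\frac1M\Big)I\quad\mbox{almost surely},\qquad \E\,C_\infty=\frac{M}{M+p+2}\,I .
\end{equation}
\end{enumerate}
\end{theorem}

In case (b), every ellipsoid $\{\theta:(\theta-\mu_t)^\T P_t(\theta-\mu_t)\le R\}$ with fixed $R$ eventually excludes $\theta^\dagger$. In case (c), $\chi_t$ has a continuous limit law that depends only on $(p,M)$, and its quantiles give asymptotically exact confidence ellipsoids. By (\ref{eq:under}), the expected ensemble variance is then strictly smaller than the frequentist variance of the limit law.

\subsection{The exponent}

We prove (a) and (b) for every linear system with $\kappa>0$, on the event $\{t^{-1}\int_0^tA_s\dd s\to I\}$. For $\kappa=0$ we show that, almost surely on the same event,
\begin{equation}\label{eq:hom}
|v_t|=t^{-\lambda+o(1)} .
\end{equation}

By Egorov's theorem, there is a deterministic, positive, continuous and nondecreasing function $\delta(t)=o(t)$ such that
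\begin{equation}\label{eq:regular}
\Big\|\int_0^tA_s\,\dd s-tI\Big\|\le\delta(t)\qquad\mbox{for all }t\ge0
\end{equation}
holds with strict inequality on this event, apart from a set of arbitrarily small probability. At the first time of equality, we switch to a constant $H$ with $H^\T H=I$. If $d<p$, we first append zero rows to $H$ and independent components to $B$ and $U$. It therefore suffices to treat systems for which (\ref{eq:regular}) holds surely. We fix $\delta$ and call such systems \emph{regular}. The \emph{reference system} is the one with $H\equiv I$.

Choose $T_0\ge1$ with $\delta(t)\le t/10$ for $t\ge T_0$. For the reference system we may take $T_0=1$. We write $\E_T$ for expectation given $\mathcal{F}_T$ and work conditionally on $\mathcal{F}_{T_0}$. In this subsection, $c$ denotes constants that depend only on $p$ and $M$. Let
\[
V_t=1+t\tr C_t+t^{-r}Y_t .
\]
This is a function of $P_t/t$. Since $(\tr P)^r\le Y$, all eigenvalues of $P_t/t$ lie in $[V_t^{-1},V_t^{p+1}]$. Hence the sublevel sets of $V$ are compact in the positive definite cone.

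\begin{lemma}\label{lem:moments}
For a regular system, $T\ge T_0$ and $K\ge2$,
\begin{subequations}
\begin{align}
\E_TV_{KT}&\le cK^{-r}V_T+c,\label{eq:drift}\\
\E_T\big[(a_{KT}-a_T)^4+(\ell_{KT}-\ell_T)^4\big]&\le c(\log K+\log V_T)^4.\label{eq:incr}
\end{align}
\end{subequations}
Almost surely, $a_t/\log t\to p/(n-1)$ and all eigenvalues of $P_t$ are $t^{1+o(1)}$.
\end{lemma}

\begin{proof}
Let $\Lambda_t=\int_T^tA_s\dd s$. By (\ref{eq:C}), the drift coefficient of $\Lambda C\Lambda$ is at most
\[
AC\Lambda+\Lambda CA-\Lambda CAC\Lambda=A-(I-\Lambda C)A(I-C\Lambda)\le A .
\]
For $t\ge2T$ we have $\frac t3I\le\Lambda_t\le2tI$. Localisation and Fatou's lemma thus give $\E_T\tr C_t\le c/t$.

Next, $(\det P)^{-r}\le(\tr C)^{1-r}$, and the maximal inequality for positive supermartingales gives $\E_u\sup_{t\ge u}(\tr C_t)^{1-r}\le r^{-1}(\tr C_u)^{1-r}$. By Proposition \ref{prop:identities}, the interval $[u,2u]$ contributes at most $cu\,\E_T(\tr C_u)^{1-r}$ to the expected drift of $Y$. This is at most $cT^rV_T$ for $u=T$ and at most $cu^r$ for $u=2T,4T,\dots$. Summation proves (\ref{eq:drift}).

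The supermartingale ${\rm e}^a(\det P)^{-r}$ provides a variable $\mathcal{M}>0$ with $\E_T\mathcal{M}\le1$ and
\[
0\le a_{KT}-a_T\le\log\mathcal{M}+\log K+c\log V_T+c\log V_{KT}.
\]
Since $\E_T[V_{KT}/V_T]\le c$, the bound (\ref{eq:incr}) follows for $a$. For $\ell$, use (\ref{eq:ell}) and the Burkholder--Davis--Gundy inequality.

By the Borel--Cantelli lemma, $V_{2^k}\le k^2$ and $\sup_{t\ge2^k}\tr C_t\le k^22^{-k}$ for all large $k$. Hence $\log\det P_t\sim p\log t$ along $t=2^k$. Then (\ref{eq:det}) forces $a_t\to\infty$ and $\log\det P_t\sim(n-1)a_t$. As $a$ is monotone, $(n-1)a_t\sim p\log t$ along all $t$. So $\det P_t=t^{p+o(1)}$, while each eigenvalue is at least $t^{1-o(1)}$. \qed
\end{proof}

\begin{lemma}\label{lem:averaging}
Consider a sequence of regular systems and times $T\to\infty$, along which $\kappa$ converges and $(P_T/T,\sqrt Tv_T)$ converges in law in the product of the positive definite cone and $\mathbb{R}^p$. Then $(P_{Tu}/T,\sqrt Tv_{Tu})_{u\in[1,K]}$ converges in law to the reference system with the limiting $\kappa$ and initial law.
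\end{lemma}

\begin{proof}
The rescaled pair solves an SDE with smooth coefficients that do not depend on $T$. Its drivers are
\[
\mathcal{A}_u=\frac1T\int_T^{Tu}A\,\dd t,\qquad\frac1{\sqrt T}\int_T^{Tu}H^\T\dd B,\qquad\frac{\kappa}{\sqrt T}\int_T^{Tu}H^\T\dd U .
\]
By (\ref{eq:regular}), $\mathcal{A}_u\to(u-1)I$ uniformly, with bounded total variation. The columns of the two martingales are mutually orthogonal and have bracket $\mathcal{A}$ or $\kappa^2\mathcal{A}$. They therefore converge to Brownian motions that are independent of each other and of the initial value. Solutions of SDEs converge in law when their drivers do so with bounded variations and brackets, provided the limit equation has a unique global solution \cite[Theorem 5.4]{KP}. We apply this after localising to compact sets. \qed
\end{proof}

\begin{lemma}\label{lem:exponent}
There is a number $\nu=\nu(p,M)$ such that the reference system with $\kappa=0$ satisfies $\E_1[\ell_K-\ell_1]/\log K\to\nu$ as $K\to\infty$, uniformly for $v_1\neq0$ and bounded $V_1$.
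\end{lemma}

\begin{proof}
In the time $\log t$, the matrix $\tilde P=P/t$ and the line through $v$ form a homogeneous diffusion, with $\dd v=-\tilde P^{-1}v\,\dd\log t$. The noise fields span all symmetric directions $N$ for $\tilde P$. Their brackets with the drift have the components $\pm\tilde P^{-1}N\tilde P^{-1}v$, which span $\mathbb{R}^p$. By H\"ormander's theorem, the diffusion is strong Feller.

In the associated control system, $\tilde P$ can follow any smooth path. Holding it fixed turns the line towards a prescribed top eigenvector of $\tilde P$, unless the two are orthogonal, in which case two such steps suffice. So every open set is accessible from every point, and there is at most one invariant law.

By (\ref{eq:drift}), the expected occupation measures are tight, uniformly for bounded $V_1$. Their limit points are invariant, so they converge to the unique invariant law $\pi$. By (\ref{eq:ell}), the drift of $\ell$ is the continuous function
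\[
h=M^{-1}\big\{\tr\tilde C-(M-p-1)|v|^2/v^\T\tilde Pv\big\},\qquad\tilde C=\tilde P^{-1},
\]
and $|h|\le\tr\tilde C$. The drift of $\tr\tilde C$ is at most $\tr\tilde C-\tr\tilde C^2$, so $\tr\tilde C^2$ has bounded integrals against the occupation measures. Thus $h$ is uniformly integrable, and the claim holds with $\nu=\pi[h]$. \qed
\end{proof}

We define the exponent by
\begin{equation}
\lambda(p,M)=\tfrac12\big(1-\nu(p,M)\big).
\end{equation}
The next lemma says that $\ell$ grows at rate $\nu$ whenever $\chi$ is large.

\begin{lemma}\label{lem:key}
For a regular system and $\eta>0$ there are $K\ge2$, $R$, $T_1\ge2T_0$ and $c_1$ with the following property. For $T\ge T_1$, put $t_i=TK^i$ and
\[
\xi_i=(\ell_{t_{i+1}}-\ell_{t_i}-\nu\log K)\,\mathbf{1}\{\chi_{t_i}\ge\kappa^2R\}.
\]
Then $\E_{t_i}V_{t_{i+1}}\le V_{t_i}/16+c$ and, for all $k\ge1$,
\begin{equation}\label{eq:key}
\mathbb{P}\Big(\max_{j\le k}\Big|\sum_{i<j}\xi_i\Big|>\eta k\log K\ \Big|\ \mathcal{F}_T\Big)\le\frac{c_1V_T}{k^2}.
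\end{equation}
\end{lemma}

\begin{proof}
Let $\eta'>0$ and $u_i=V_{t_i}^{1/4}\ge1$. We first arrange that
\begin{equation}\label{eq:cond}
|\E_{t_i}\xi_i|\le\eta'u_i\log K .
\end{equation}
By (\ref{eq:incr}), this holds on $\{V_{t_i}>R_0\}$ for some $R_0$ that does not depend on $K$. Now choose $K$ so large that $cK^{-r}\le1/16$ in (\ref{eq:drift}) and that the error in Lemma \ref{lem:exponent} is at most $\eta'/2$ for $V_1\le R_0$.

On $\{V_{t_i}\le R_0,\ \chi_{t_i}\ge\kappa^2R\}$, divide $v$ and $\kappa$ by $\chi_{t_i}^{1/2}$. This leaves the increments of $\ell$ unchanged. The rescaled initial state now lies in a compact set on which $v\ne0$, and the new $\kappa$ is at most $R^{-1/2}$. Apply Lemma \ref{lem:averaging} along any sequence of such conditional laws with $R,t_i\to\infty$, using (\ref{eq:incr}) for uniform integrability. It follows that (\ref{eq:cond}) holds once $R$ and $T_1$ are large.

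By Jensen's inequality, $\E_{t_i}u_{i+1}\le u_i/2+c$, and hence
\[
\sum_{i<k}u_i\le2u_0+2ck+2\sum_{i<k-1}(u_{i+1}-\E_{t_i}u_{i+1}).
\]
The martingale differences $u_{i+1}-\E_{t_i}u_{i+1}$ and $\xi_i-\E_{t_i}\xi_i$ have fourth moments $\mathcal{O}(V_T)$ given $\mathcal{F}_T$. By Burkholder's inequality, their maximal partial sums up to $k$ have fourth moments $\mathcal{O}(V_Tk^2)$. Outside an event of conditional probability $\mathcal{O}(V_Tk^{-2})$, the maximum in (\ref{eq:key}) is therefore at most $(2c+2)\eta'k\log K$. Take $\eta'=\eta/(2c+2)$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

By (\ref{eq:ell}) and Lemma \ref{lem:moments}, the oscillation of $\ell$ over $[t,Kt]$ is $o(\log t)$ almost surely. Growth rates can thus be read off on the grid $t_k=T_1K^k$. By (\ref{eq:key}), the maximum appearing there is at most $\eta k\log K$ for all large $k$. If $\kappa=0$, the indicators equal one. As $\eta$ is arbitrary, we get $\ell_t/\log t\to\nu$, which together with Lemma \ref{lem:moments} is (\ref{eq:hom}).

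Now let $\kappa>0$. Given $k$, let $i\le k$ be the smallest index such that $\chi_{t_l}\ge\kappa^2R$ for all $i\le l<k$. Then
\begin{equation}\label{eq:last}
\ell_{t_k}=\ell_{t_i}+\nu(k-i)\log K+\sum_{l=i}^{k-1}\xi_l ,
\end{equation}
where either $i=0$ or $\ell_{t_i}\le\log(\kappa^2(M+R))+|\ell_{t_i}-\ell_{t_{i-1}}|$. Hence $\limsup\ell_t/\log t\le\max(\nu,0)+2\eta$, which proves (a).

For (b), take $\eta<\nu$. It suffices to show that the event $\mathcal{E}$ that $\chi_{t_i}\ge\kappa^2R$ for all large $i$ has probability one, since on it all limit points of $\ell_t/\log t$ lie within $\eta$ of $\nu$. The drift inequality in Lemma \ref{lem:key} provides $R_1$ such that $V_{t_i}\le R_1$ infinitely often. It also provides $R_2$ such that, from any such state, $V_{t_{i+1}}<R_2$ with probability at least $3/4$.

From a state with $V<R_2$, (\ref{eq:key}) shows that, with probability at least $1/2$, the sum of the next $j$ variables $\xi$ exceeds $-\eta j\log K-c_2$ for every $j$, where $c_2$ is a constant. If also $\ell>\ell_*:=c_2+\log(\kappa^2(M+R))$, induction then shows that $\chi\ge\kappa^2R$ at all later grid points.

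Finally, from $\{V\le R_1\}$ the open set $\{V<R_2,\ \ell>\ell_*\}$ is reached in one step with a probability that is bounded below for large $i$. If the initial $\ell$ exceeds a large constant, this follows from (\ref{eq:incr}). Otherwise the rescaled state lies in a compact set, and it follows from Lemma \ref{lem:averaging}, because the reference system is elliptic in $(P,v)$ for $\kappa>0$. Thus $\limsup_i\mathbb{P}(\mathcal{E}|\mathcal{F}_{t_i})>0$ almost surely. L\'evy's zero--one law gives $\mathbb{P}(\mathcal{E})=1$.

For (c), we have $\nu<0$ and take $\eta<|\nu|/3$. Given a large $t$, choose $T\in[T_1,KT_1)$ such that $t=t_k$. Apply (\ref{eq:key}) from each time $t_{k-j}$, and use (\ref{eq:drift}) and (\ref{eq:incr}). Outside an event of probability $\mathcal{O}(1/j_0)$, uniformly in $t$, both the sum of the last $j$ variables $\xi$ and the increment of $\ell$ that precedes them are at most $\eta j\log K$ in modulus, for all $j\ge j_0$. The terms with $j<j_0$ are bounded in $L^4$, and $\ell$ is bounded on $[T_1,KT_1]$. So (\ref{eq:last}) shows that $\ell_t$ is tight, and hence so is $(P_t/t,\sqrt t\,v_t)$.

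For the reference system, this pair is an elliptic diffusion in the time $\log t$ on a connected state space. By tightness it has an invariant law, to which it converges uniformly over compact sets of initial values \cite{Khas}. Applying Lemma \ref{lem:averaging} on $[t/K,t]$, and letting first $t$ and then $K$ tend to infinity, shows that every regular system with the same $\kappa$ has this limit.

The stationary diffusion defines a self-similar reference system on $(0,\infty)$, whose state at time one has the limit law. Let $\Phi_{s,t}$ be the propagator of $\dd v=-Cv\,\dd t$. By (\ref{eq:hom}) and self-similarity, $\|\Phi_{s,1}\|=s^{\lambda+o(1)}$ in probability as $s\to0$. Since $\sqrt s\,v_s$ is tight, $\Phi_{s,1}v_s\to0$, and
\[
v_1=\kappa\int_0^1\Phi_{s,1}C_s\,\dd U_s,\qquad\int_0^1\Phi_{s,1}C_s\,\dd s=I .
\]
Here $U$ is independent of the path of $C$. Given that path, $v_1$ is Gaussian with covariance $\Sigma=\kappa^2\int_0^1\Phi_{s,1}C_s^2\Phi_{s,1}^\T\dd s$, and $\Sigma\ge\kappa^2I$ by the Cauchy--Schwarz inequality. The ergodic theorem and Lemma \ref{lem:moments} give $\E\tr C_1=Mp/(n-1)$. The invariant law is unique and hence orthogonally invariant, which completes the proof of (\ref{eq:under}). \qed

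\subsection{Nonlinear parametrisations and perturbed data}

The covariance equations in (\ref{eq:system}) are exact for nonlinear models. Moreover, Proposition \ref{prop:bounds} below shows that $\lambda>1/4$, so a remainder which is quadratic in an error of size $t^{-\lambda}$ is square integrable. This allows us to transfer the almost sure results.

\begin{theorem}\label{thm:nonlinear}
Assume (\ref{eq:fisher}) and that $L_t=\sup_{|\theta-\theta^\dagger|\le1}|\nabla_\theta^2f(X_t,\theta)|$ satisfies $\int_0^tL_s^2\dd s=\mathcal{O}(t)$ almost surely. Let $\Omega_\beta$ be the event that the filter exists for all times and $\max_i|\Theta_t^{(i)}-\theta^\dagger|=\mathcal{O}(t^{-\beta})$. For $\beta>1/4$, statements (a) and (b) of Theorem \ref{thm:rate} hold almost surely on $\Omega_\beta$. In particular, if $\lambda<1/2$, then $\mathbb{P}(\Omega_\beta)=0$ for every $\beta>\lambda$.
\end{theorem}

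\begin{proof}
We may take $\beta<1/2$ and argue on $\Omega_\beta$ for large $t$. We use the following consequence of the Robbins--Siegmund theorem \cite{RS}. Suppose that a continuous semimartingale $Z\ge0$ has drift at most $Z\,\dd k+\dd k'$, with increasing $k$ and $k'$. Then $Z_t\le t^{\sigma+o(1)}$ on the event that $k_\infty<\infty$ and $k'_t=\mathcal{O}(t^\sigma)$, $\sigma>0$. Indeed, $t^{-\sigma-\eta}Z_t$ converges there for every $\eta>0$.

Let $H_t^0=\gamma^{-1/2}\nabla_\theta f(X_t,\theta^\dagger)$. Taylor expansion about $\mu_t$ gives
\[
|(H-\gamma^{-1/2}\nabla_\theta f(X,\mu))C^{1/2}|=\mathcal{O}(L\tr C),
\]
and consequently
\begin{equation}\label{eq:taylor}
\begin{split}
|(H-H^0)C|&=\mathcal{O}(Lt^{-\beta}\tr C),\\
|H-H^0|&=\mathcal{O}\big(Lt^{-\beta}+L\tr C\,(\tr P)^{1/2}\big).
\end{split}
\end{equation}
With $\Lambda_t=\int_0^t(H_s^0)^\T H_s^0\,\dd s\sim tI$, the drift coefficient of $\tr(\Lambda C\Lambda)$ is at most
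\[
2|H^0||H^0C\Lambda|-|HC\Lambda|^2\le|H^0|^2+2|H^0||(H-H^0)C\Lambda| .
\]
A bound $\tr C_t=\mathcal{O}(t^{-\sigma})$ thus improves to $\tr C_t\le t^{-\min(1,\sigma+\beta)+o(1)}$. Iteration gives $\tr C_t\le t^{-1+o(1)}$.

By Proposition \ref{prop:identities} and (\ref{eq:taylor}), the drift coefficient of $Y$ is bounded by a multiple of $(|H^0|^2+L^2)(\tr C)^{1-r}+L^2(\tr C)^2Y$. Hence $Y_t\le t^{r+o(1)}$ and $\tr P_t\le t^{1+o(1)}$. Now (\ref{eq:taylor}) gives $|H-H^0|=\mathcal{O}(Lt^{-\beta})$, and so $|\rho|=\mathcal{O}(Lt^{-2\beta})$. Therefore $t^{-1}\int_0^tA_s\dd s\to I$ and $\int_0^\infty|\rho_t|^2\dd t<\infty$.

Stop when $\int_0^t|\rho_s|^2\dd s$ or the norm of a member exceeds a given level, and continue with $H^\T H=I$ and $\rho=0$. Girsanov's theorem, applied to $U$, turns this process into a linear system under an equivalent measure. Statements (a) and (b) apply to it. Letting the level tend to infinity exhausts $\Omega_\beta$. \qed
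\end{proof}

\begin{remark}
Consider an affine model and multi-scale data that satisfy (\ref{eq:fisher}), with or without the rough path correction of \cite{CNNR,Reich}. The data increment and the correction are common to all members, so (\ref{eq:C}) is unchanged. For fixed initial deviations, $\mu_t$ is an affine function of $\mu_0$, and its linear part has norm $t^{-\lambda+o(1)}$ by (\ref{eq:hom}). For any target $\vartheta_t$ computed from the data, the values of $\mu_0$ with $|\mu_t-\vartheta_t|\le t^{-\lambda-\eta}$ thus lie in a slab of width $t^{-\eta+o(1)}$. If the members are drawn independently from a prior density, this event has vanishing probability. The correction therefore cannot restore the rate.
\end{remark}

\begin{remark}\label{rem:EKI}
Linear ensemble Kalman inversion with perturbed observations \cite{BSWW} has the form $\dd\Theta^{(i)}=CH^\T\{(x-H\Theta^{(i)})\dd t-\dd W^{(i)}\}$, with a fixed datum $x$. Let $H$ be injective and let $\theta^\dagger$ be the least-squares solution. This is a linear system with $\kappa^2=1/M$. Theorem \ref{thm:rate} holds for it with $F=H^\T H$, the same $\lambda$, and $\Sigma\ge I/M$ in (\ref{eq:under}).
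\end{remark}

\section{The critical ensemble size}\label{sec:critical}

It remains to compute $\lambda$. We use the reference system with $\kappa=0$, started at $t=1$ with $a_1=0$. Put
\[
\tau_t=1+\int_1^t{\rm e}^{-a_u}\dd u,\qquad s=\log\tau_t,\qquad S_s={\rm e}^{-a_t}P_t/\tau_t .
\]
This removes the term $P\,\dd a$ from (\ref{eq:P}). With a new Brownian motion $B$, we obtain
\begin{subequations}\label{eq:wishart}
\begin{align}
\dd S&=(\tfrac nMI-S)\,\dd s+M^{-1/2}(\dd B\,S^{1/2}+S^{1/2}\dd B^\T),\\
\dd v&=-S^{-1}v\,\dd s .
\end{align}
\end{subequations}
So $S$ is a Wishart process. It has the law of $ZZ^\T/M$, where the entries of $Z\in\mathbb{R}^{p\times n}$ are independent Ornstein--Uhlenbeck processes with invariant law ${\rm N}(0,1)$. We start $Z$ in equilibrium, so that $S$ is stationary and ergodic.

By Lemma \ref{lem:moments}, $s/\log t\to1-p/(n-1)$, and the eigenvalues of $S_s$ are ${\rm e}^{o(s)}$. Hence (\ref{eq:hom}) becomes
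\begin{equation}\label{eq:alpha}
\frac1s\log|v_s|^2\to-\alpha_{p,M},\qquad\lambda=\frac{M+2}{2(M+p+2)}\,\alpha_{p,M}.
\end{equation}

\subsection{Bounds in every dimension}

\begin{proposition}\label{prop:bounds}
For all $M\ge p+1$,
\[
\frac{M+2}{2(M+p+2)}\Big(1+\frac{M-p-1}{(\sqrt n+\sqrt p)^2}\Big)\le\lambda\le\frac{M(M+2)}{(M+p+1)(M+p+2)} .
\]
The upper bound is attained if $p=1$ or $M=p+1$. In particular, $\lambda>1/4$ always, $\lambda<1/2$ if $M\le(1+\sqrt2)p$, and $\lambda>1/2$ if $M>4p$.
\end{proposition}

\begin{proof}
We have $\ell-a=s+\log v^\T Sv$ and $\dd b=|v|^2\dd s/(Mv^\T Sv)$. By (\ref{eq:ell}), $(M-p-1)b/s\to\alpha_{p,M}-1$. Furthermore,
\[
\frac1{\|S\|}\le\frac{|v|^2}{v^\T Sv}\le\frac{v^\T S^{-1}v}{|v|^2},
\]
with equality for $p=1$. The time average of the right-hand side tends to $\alpha_{p,M}/2$. That of the left-hand side tends to $M\,\E\|Z\|^{-2}\ge M(\sqrt n+\sqrt p)^{-2}$, by Jensen's inequality and $\E\|Z\|\le\sqrt n+\sqrt p$ \cite{HMT}. Inserting these limits into (\ref{eq:alpha}) gives both bounds, and they coincide for $M=p+1$.

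The upper bound is below $1/2$ if $M^2-2pM-p^2<3p+2-M$, which holds for $M\le(1+\sqrt2)p$. The lower bound exceeds $1/2$ if $(M-p-1)(M+2)>p(\sqrt n+\sqrt p)^2$. This holds for $M=4p+1$, and the ratio of the two sides increases with $M$. \qed
\end{proof}

\subsection{High-dimensional parameters}

For $y\in(0,1)$, $\alpha\in[1,2)$ and $q(w)=1+y(1-w)$, define
\begin{equation}\label{eq:J}
J(y,\alpha)=y\int_0^1\frac{w^{1-\alpha}}{q(w)^3}\Big(\frac3{q(w)}+\frac{\alpha-1}{1-y}\Big)\dd w .
\end{equation}
As a function of $\alpha$, this increases strictly from $1-(1+y)^{-3}$ to infinity. Hence $J(y,\alpha)=1$ has a unique root $\alpha(y)\in(1,2)$, which depends smoothly on $y$.

\begin{theorem}\label{thm:critical}
Uniformly for $y=p/M$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:limit}
\lambda(p,M)=\frac{\alpha(y)}{2(1+y)}+\mathcal{O}(1/M).
\end{equation}
The equation $J(y,1+y)=1$ has a unique root $y_*\in(0,1)$. With $c_*=1/y_*$, there is an absolute constant $m_0$ such that, for all $p\ge1$ and $M\ge p+1$,
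\[
\lambda<\tfrac12\quad\mbox{if }M\le c_*p-m_0,\qquad\qquad\lambda>\tfrac12\quad\mbox{if }M\ge c_*p+m_0 .
\]
\end{theorem}

The proof constructs a positive function $\varphi$ such that $v^\T\varphi(S)v$ decays at almost exactly the rate $\alpha(y)$, whatever the direction of $v$. We build it from resolvents. For $w\in(0,1)$, let
\[
z=\frac{(1-w)q(w)}{w},\qquad G=(S+zI)^{-1},\qquad\widehat w=\frac1p\tr(SG).
\]
Then $(1+z)^{-1}\le w$ and $\|SG\|\le w(1+\|S\|)$. The following lemma is a standard quantitative form of the Marchenko--Pastur law.

\begin{lemma}\label{lem:MP}
There is an absolute constant $c$ such that $y\,\|\widehat w-w\|_{L^2}\le cw/M$.
\end{lemma}

\begin{proof}
As a function of $Z$,
\[
|\nabla\widehat w|^2=\frac{4z^2}{p^2M}\tr(SG^4)\le\frac{4w^2}{p^2M}\tr(S+S^{-1}).
\]
Since $\E\tr S=pn/M\le3p$ and $\E\tr S^{-1}=pM/(M+2)$, the Gaussian Poincar\'e inequality gives ${\rm Var}\,\widehat w\le16w^2/(pM)$. Gaussian integration by parts gives
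\[
M\,\E\tr(SG)=\E\big[n\tr G-\tr G\,\tr(SG)-\tr(SG^2)\big].
\]
Multiply by $z/(pM)$, and use $z\tr G=p(1-\widehat w)$ and $\|zSG^2\|\le1$. For $\bar w=\E\widehat w$, we find
\[
z\bar w-(1-\bar w)q(\bar w)=\mathcal{O}(1/M).
\]
As a function of $\bar w\in[0,1]$, the left-hand side vanishes at $w$ and has derivative at least $1+z$. Hence $|\bar w-w|\le cw/M$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:critical}]
\emph{Step 1: an almost closed equation.} Let
\[
g_w(x)=\frac{x^2}{x+z}=x-z+\frac{z^2}{x+z},
\]
so that $0<g_w(x)\le w(x+x^2)$ for $x>0$. From (\ref{eq:wishart}),
\[
\dd S\,G\,\dd S=M^{-1}\{\tr(G)S+\tr(SG)I+2SG\}\dd s .
\]
Since $n/M=1+y+3/M$, the drift coefficient of $G$ is
\[
G^2\big\{S-I+M^{-1}\tr(G)(S-zI)+M^{-1}(2SG-3I)\big\}.
\]
Thus $v^\T g_w(S)v$ has drift coefficient $v^\T\{k_w(S)+\mathcal{R}_w\}v$, where
\begin{align*}
k_w(x)&=1+y-x+\frac{z^2(x-1)+yz(1-w)(x-z)}{(x+z)^2}-\frac{2x}{x+z},\\
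\mathcal{R}_w&=y(w-\widehat w)\,z(S-zI)G^2+M^{-1}\{3(I-z^2G^2)+2z^2SG^3\}.
\end{align*}
The remainder satisfies
\begin{equation}\label{eq:rem}
\|\mathcal{R}_w\|\le y|\widehat w-w|+8w(1+\|S\|)/M .
\end{equation}
Using $(1-w)/z=w/q$ and $-w\,\dd z/\dd w=z+1+2y(1-w)$, a comparison of partial fractions in $x$ gives
\begin{equation}\label{eq:closed}
k_w(x)=-w\,\partial_wg_w(x)-\Big(1+\frac{3yw}q\Big)g_w(x)+\frac{3yw}{q}\,x+yw .
\end{equation}

\emph{Step 2: the eigenfunction.} Write $\alpha=\alpha(y)$ and define
\[
\omega(w)=w^{-\alpha}q^{-3},\qquad c_0=\frac y{1-y}\int_0^1w\omega\,\dd w,\qquad
\varphi(x)=c_0x+\int_0^1g_w(x)\,\omega\,\dd w .
\]
The integrals converge since $\alpha<2$, and $c_0x\le\varphi(x)\le c(x+x^2)$. Here and below, constants are locally uniform in $y$. We have $(w\omega)'=(1-\alpha+3yw/q)\omega$. The product $w\omega g_w(x)$ tends to $0$ as $w\to0$ and to $x$ as $w\to1$. Integrating (\ref{eq:closed}) by parts therefore gives
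\[
\int_0^1k_w\omega\,\dd w=-\alpha\int_0^1g_w\omega\,\dd w+\Big(3y\int_0^1\frac{w\omega}q\,\dd w-1\Big)x+(1-y)c_0 .
\]
The equation $J(y,\alpha)=1$ says precisely that the bracket equals $(1-\alpha)c_0$. The drift coefficient of $v^\T Sv$ is $v^\T\{(y-1+3/M)I-S\}v$. Adding the two contributions, we see that $Q=v^\T\varphi(S)v$ has drift coefficient
\[
-\alpha Q+v^\T\mathcal{R}v,\qquad\mathcal{R}=\frac{3c_0}MI+\int_0^1\mathcal{R}_w\omega\,\dd w .
\]

\emph{Step 3: the error terms.} The martingale part of $Q$ is that of $\int\tr(\Gamma\,\dd S)$, where
\[
\Gamma=c_0vv^\T+\int_0^1(vv^\T-z^2Gvv^\T G)\,\omega\,\dd w .
\]
As $I-zG=SG$, we have $|\Gamma|\le c(1+\|S\|)|v|^2$. The quadratic variation of $Q$ grows at rate $4\tr(\Gamma S\Gamma)/M$, and $|v|^2\le Q\|S^{-1}\|/c_0$. We apply It\^o's formula to $\log Q$, followed by the ergodic theorem for $S$ and the strong law for martingales. By (\ref{eq:alpha}),
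\[
|\alpha_{p,M}-\alpha|\le c\,\E\big[\|S^{-1}\|\,\|\mathcal{R}\|\big]+\frac cM\,\E\big[\|S^{-1}\|^2(1+\|S\|)^3\big].
\]
Each moment of $\|S\|$ is bounded uniformly in $p$ and $M$, by Gaussian concentration. For $p\ge2$, \cite[Proposition A.3]{HMT} bounds the pseudoinverse $Z^+$ by
\[
\mathbb{P}(\|Z^+\|\ge u)\le\Big(\frac{{\rm e}\sqrt n}{(n-p+1)u}\Big)^{n-p+1}.
\]
Hence $\mathbb{P}(\|S^{-1}\|\ge x)\le(2{\rm e}^2/x)^{(M+4)/2}$, and $\E\|S^{-1}\|^4$ is uniformly bounded for $M\ge6$. For $y$ in a compact set, the conditions $p\ge2$ and $M\ge6$ exclude only finitely many pairs. Lemma \ref{lem:MP} and (\ref{eq:rem}) give $\E\|\mathcal{R}\|^2\le c/M^2$. Thus $\alpha_{p,M}=\alpha(y)+\mathcal{O}(1/M)$, which is (\ref{eq:limit}).

\emph{Step 4: the threshold.} We have
\[
J(y,1+y)=\int_0^1w^{-y}\psi\,\dd w,\qquad\psi=\frac{3y}{q^4}+\frac{y^2}{(1-y)q^3}.
\]
This tends to $0$ as $y\to0$ and to infinity as $y\to1$. With $u=y(1-w)\le y$,
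\[
q^5\,\partial_y\psi=3(1-3u)+\frac{(1+u)y}{(1-y)^2}\big\{1+(1-y)(1-u)+uy\big\}.
\]
The right-hand side is positive for $u\le1/3$. For $u>1/3$, its second term exceeds $\frac49(1-y)^{-2}$, whereas
\[
3(3u-1)(1-y)^2\le3(3y-1)(1-y)^2\le\tfrac{32}{81}<\tfrac49 .
\]
So $J(y,1+y)$ has a positive derivative, and $y_*$ exists and is unique.

Fix a compact interval in $(0,1)$ that contains $y_*$ and $[1/4,\sqrt2-1]$. On it, the mean value theorem shows that $\alpha(y)-(1+y)$ has the sign of $y_*-y$ and modulus at least $c|y_*-y|$, with $c>0$. Since $y_*-y=y_*(M-c_*p)/M$, this dominates the error in (\ref{eq:limit}) once $|M-c_*p|\ge m_0$ for a sufficiently large $m_0$. Proposition \ref{prop:bounds} covers all $y$ outside the interval. \qed
\end{proof}

\section{Numerical example}\label{sec:numerics}

The values in this section come from the formulas above, not from simulations. Consider first the scalar problem $f(x,\theta)=\theta A_0x$ of \cite{Reich}, with a given stable matrix $A_0$. Here $\lambda=M/(M+3)$. Two members give the error $t^{-2/5+o(1)}$, three are the borderline case, and four give the rate $t^{-1/2}$. Even with four members, the expected limiting ensemble variance is only $4/7$ of the Kalman--Bucy variance.

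If all entries of a $2\times2$ drift matrix are unknown, then $p=4$. Proposition \ref{prop:bounds} gives $\lambda=7/22$ for $M=5$, $\lambda<1/2$ for $M\le9$, and $\lambda>1/2$ for $M\ge16$.

For large $p$, we evaluate (\ref{eq:J}) with the geometrically convergent series
\[
\int_0^1\frac{w^{1-\alpha}}{q^j}\,\dd w=\frac1{(1+y)^{j}}\sum_{k\ge0}\binom{k+j-1}{k}\frac{(y/(1+y))^k}{k+2-\alpha}.
\]
This yields $y_*\approx0.3555$ and $c_*\approx2.81$. The limit in (\ref{eq:limit}) is approximately $0.41$ for $M=2p$ and $0.59$ for $M=4p$.

\section{Conclusions}\label{sec:conclusions}

For the stochastic EnKBF, ensemble size affects the rate of convergence and not only its constant. In affine models with nonsingular Fisher information, the parametric rate requires $c_*p+\mathcal{O}(1)$ members, and this many suffice. Mean-field analysis cannot detect the transition, because it takes $M\to\infty$ before $t\to\infty$.

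Some questions remain open. At $\lambda=1/2$ we have only the bound $t^{-1/2+o(1)}$. For nonlinear parametrisations we have shown that a subcritical ensemble cannot converge at the parametric rate, but not that a larger one finds the true parameter. Inflation, localisation, filtered gains and discrete-time updates all change the covariance equation and are not covered here. It would be of practical interest to know how they move the threshold.

\begin{thebibliography}{99}
\bibitem{Biane} Biane, P.: Processes with free increments. Math. Z. 227, 143--174 (1998)
\bibitem{BD19} Bishop, A.N., Del Moral, P.: On the stability of matrix-valued Riccati diffusions. Electron. J. Probab. 24 (2019)
\bibitem{BD} Bishop, A.N., Del Moral, P.: On the mathematical theory of ensemble (linear-Gaussian) Kalman--Bucy filtering. arXiv:2006.08843
\bibitem{BDKR} Bishop, A.N., Del Moral, P., Kamatani, K., R\'emillard, B.: On one-dimensional Riccati diffusions. arXiv:1711.10065
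\bibitem{BSWW} Bl\"omker, D., Schillings, C., Wacker, P., Weissmann, S.: Well posedness and convergence analysis of the ensemble Kalman inversion. Inverse Problems 35, 085007 (2019)
\bibitem{BY} Bourgade, P., Yau, H.-T.: The eigenvector moment flow and local quantum unique ergodicity. Commun. Math. Phys. 350, 231--278 (2017)
\bibitem{Bru} Bru, M.-F.: Wishart processes. J. Theoret. Probab. 4, 725--751 (1991)
\bibitem{BLE} Burgers, G., van Leeuwen, P.J., Evensen, G.: Analysis scheme in the ensemble Kalman filter. Mon. Weather Rev. 126, 1719--1724 (1998)
\bibitem{Chung} Chung, K.L.: On a stochastic approximation method. Ann. Math. Statist. 25, 463--483 (1954)
\bibitem{CNNR} Coghi, M., Nilssen, T., N\"usken, N., Reich, S.: Rough McKean--Vlasov dynamics for robust ensemble Kalman filtering. arXiv:2107.06621
\bibitem{DT} Del Moral, P., Tugaut, J.: On the stability and the uniform propagation of chaos properties of ensemble Kalman--Bucy filters. Ann. Appl. Probab. 28, 790--850 (2018)
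\bibitem{HMT} Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53, 217--288 (2011)
\bibitem{HM} Houtekamer, P.L., Mitchell, H.L.: Data assimilation using an ensemble Kalman filter technique. Mon. Weather Rev. 126, 796--811 (1998)
\bibitem{Khas} Khasminskii, R.: Stochastic Stability of Differential Equations, 2nd edn. Springer (2012)
\bibitem{KP} Kurtz, T.G., Protter, P.: Weak limit theorems for stochastic integrals and stochastic differential equations. Ann. Probab. 19, 1035--1070 (1991)
\bibitem{vL} van Leeuwen, P.J.: Comment on ``Data assimilation using an ensemble Kalman filter technique''. Mon. Weather Rev. 127, 1374--1377 (1999)
\bibitem{NRR} N\"usken, N., Reich, S., Rozdeba, P.J.: State and parameter estimation from observed signal increments. arXiv:1903.10717
\bibitem{PRZ} Pavliotis, G.A., Reich, S., Zanoni, A.: Filtered data based estimators for stochastic processes driven by colored noise. arXiv:2312.15975
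\bibitem{Reich} Reich, S.: Robust parameter estimation using the ensemble Kalman filter. arXiv:2201.00611
\bibitem{RS} Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233--257. Academic Press (1971)
\bibitem{WH} Whitaker, J.S., Hamill, T.M.: Ensemble data assimilation without perturbed observations. Mon. Weather Rev. 130, 1913--1924 (2002)
\bibitem{WRS} de Wiljes, J., Reich, S., Stannat, W.: Long-time stability and accuracy of the ensemble Kalman--Bucy filter for fully observed processes and small measurement noise. arXiv:1612.06065
\end{thebibliography}

\end{document}
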